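# A short proof that probabilistic control majorises optimal control and converges to it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic control selects the policy whose trajectory law is closest to a desired law. Lefebvre's main result is that its information and moment projected objectives majorise the stochastic and risk sensitive optimal control objectives, and that iterating either projection recovers the deterministic optimal policy. We give a short and complete proof. Each majorisation is one substitution in the Gibbs identity. Convergence follows from a lemma about a single probability measure, applied at each state and backward in time. The same argument covers both projections, on discrete and continuous spaces, without compactness or upper bounds on the cost. Its support condition on the initial policy is necessary as well as sufficient.

## 1. Introduction

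Optimal control asks for a feedback policy of least cost. Over a finite horizon, dynamic programming produces a deterministic solution, at the price of a minimisation at every state and time.

Kárný's probabilistic control [2] instead matches the closed-loop trajectory law to a desired law, which turns these minimisations into integrals. Related ideas arose in reinforcement learning as expectation-maximisation and control as inference [3, 4]. Lefebvre [1] ties the two formulations together. The information (I) projection majorises the expected cost, and the moment (M) projection majorises the risk seeking exponential cost. When each solution becomes the next prior, the policies converge to the corresponding deterministic optimum, provided the initial policy covers it.

In [1] the majorisations come from two separate decompositions, and convergence is attributed to the Majorising-Minimising (MM) principle. The sequel [5] also argues through majorisation and descent. Descent alone cannot identify the limit, since every deterministic policy is a fixed point of both iterations. A complete proof needs a further argument.

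Such arguments exist for one of the iterations and for related schemes.

- For the I-projection, Rawlik, Toussaint and Vijayakumar proved descent and conjectured weak convergence of the policies [6]. They later proved convergence of the cost by tracking the relative entropy to a comparison policy [7]. That argument concerns the expected cost only, and the entropy is infinite when a deterministic policy is compared with one that has a Lebesgue density.
- The closest complete argument on continuous spaces that we know is by Štrupl et al. [8], for reward-weighted regression. It assumes compactness and continuity. It uses the theorems of Egorov and Dini, weak convergence in a quotient space, and an identification of the value of the limiting policy.
- Lin et al. [9] combine monotone values with diverging ratios of action probabilities for a robust regularised iteration.

This note has three goals.

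1. We obtain both majorisations from one identity (Proposition 2).
2. We prove convergence of both iterations by one induction (Proposition 3). The limit of the values is identified first, using only that probabilities integrate to one. No comparison policy, uniform convergence or limiting policy is needed along the way.
3. We make explicit the regularity that [1] leaves unspecified, and show by examples why it is needed.

The tools are not new. The Gibbs identity [10] underlies the standard account of expectation-maximisation [3, 11], as well as the decompositions in [1, 6], so the first goal merges known arguments. Fatou's lemma was used for repeated reweighting by a *fixed* objective in global optimisation [12, 13]. Our observation is that this reasoning tolerates a *decreasing sequence* of objectives and returns a decreasing sequence of values. Its conclusion at time $t+1$ therefore supplies its hypothesis at time $t$. This is the main simplification. No result of [1] is used.

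## 2. Background

### 2.1. Notation

All spaces are Polish and all functions and kernels are Borel. This includes finite, countable and Euclidean spaces. For a probability measure $\mu$ and a finite function $f\ge0$, define the soft mean and the tilted probability measure

$$
\mathsf R_\mu[f]=-\log\mathbb E_\mu[e^{-f}]\in[0,\infty),\qquad \mu^{[f]}=e^{\mathsf R_\mu[f]-f}\,\mu. \tag{1}
$$

The measures $\mu$ and $\mu^{[f]}$ have the same null sets. For kernels, these operations are performed at each value of the conditioning variable. The symbol $\downarrow$ denotes non-increasing pointwise convergence.

### 2.2. The controlled chain

States lie in $\mathcal X$ and controls in $\mathcal U$. The initial law is $\iota$ and the transition kernels are $\tau_t$. A policy $\pi$ is a sequence of kernels $\pi_t(du|x)$, $0\le t<T$. Its trajectory law is

$$
P_\pi=\iota(dx_0)\prod_{t=0}^{T-1}\pi_t(du_t|x_t)\,\tau_t(dx_{t+1}|x_t,u_t). \tag{2}
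$$

The total cost is $C=\sum_{t<T}c_t(x_t,u_t)+c_T(x_T)$. We take each $c_t$ finite and bounded below, as is required to read $e^{-c_t}$ as a multiple of a probability in [1, §5]. After adding constants, $c_t\ge0$. Remark 3 discusses costs without a lower bound.

### 2.3. Decision criteria

The stochastic and risk sensitive optimal control objectives are

$$
a(\pi)=\mathbb E_{P_\pi}[C],\qquad m(\pi)=\mathsf R_{P_\pi}[C]. \tag{3}
$$

As in [1], the second criterion is risk seeking, with its parameter absorbed into $C$. To treat them together, put

$$
(J,\mathsf K)=(a,\mathbb E)\ \text{ in case I},\qquad (J,\mathsf K)=(m,\mathsf R)\ \text{ in case M}.
$$

The Bellman recursion is

$$
V^\circ_T=c_T,\qquad Q^\circ_t=c_t+\mathsf K_{\tau_t}[V^\circ_{t+1}],\qquad V^\circ_t(x)=\min_u Q^\circ_t(x,u). \tag{4}
$$

For the convergence statement we suppose, as [1] does, that a deterministic optimal policy exists. That is, measurable maps $\kappa_t:\mathcal X\to\mathcal U$ attain these minima.

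Recall why $\kappa$ is optimal. Integrating out one kernel at a time gives $J(\pi)=\mathsf K_\iota[W_0]$, where $W_T=c_T$ and $W_t=\mathsf K_{\pi_t}[c_t+\mathsf K_{\tau_t}[W_{t+1}]]$. Since $\mathsf K$ is monotone, $W_t\ge V_t^\circ$ by backward induction, with equality for $\pi=\kappa$. Hence

$$
\min_\pi J(\pi)=J(\kappa)=\mathsf K_\iota[V_0^\circ].
$$

### 2.4. Relative entropy

Let $\mathbb D[\nu\|\mu]=\mathbb E_\nu[\log(d\nu/d\mu)]$ if $\nu\ll\mu$, and $+\infty$ otherwise. It is non-negative and vanishes only when $\nu=\mu$. The *Gibbs identity* states that, in $[0,\infty]$,

$$
\mathbb E_\nu[f]+\mathbb D[\nu\|\mu]=\mathsf R_\mu[f]+\mathbb D[\nu\|\mu^{[f]}]. \tag{5}
$$

Indeed, both sides are infinite unless $\nu\ll\mu$. In that case, integrate

$$
f+\log\frac{d\nu}{d\mu}=\mathsf R_\mu[f]+\log\frac{d\nu}{d\mu^{[f]}}
$$

against $\nu$. Every term has an integrable negative part.

The choices $\nu=\mu^{[f]}$ and $\nu=\mu$ in (5) give

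$$
\mathbb E_{\mu^{[f]}}[f]\le\mathsf R_\mu[f]\le\mathbb E_\mu[f]. \tag{6}
$$

We also use the chain rule for relative entropy [10]. For probability measures $\nu,\mu$ and probability kernels $N,M$,

$$
\mathbb D[\nu\otimes N\|\mu\otimes M]=\mathbb D[\nu\|\mu]+\mathbb E_\nu\big[\mathbb D[N\|M]\big]. \tag{7}
$$

## 3. Probabilistic control

### 3.1. The desired law

A prior policy $\rho$ determines the desired trajectory law of [1],

$$
P^*_\rho=(P_\rho)^{[C]}=e^{m(\rho)-C}P_\rho. \tag{8}
$$

### 3.2. The two projections

The I-projection and the M-projection minimise, over $\pi$, the respective objectives

$$
G_{\rm I}(\pi,\rho)=\mathbb D[P_\pi\|P^*_\rho],\qquad G_{\rm M}(\pi,\rho)=\mathbb D[P^*_\rho\|P_\pi]. \tag{9}
$$

Write $G$ for the objective of the case at hand. Both problems are solved by replacing the minimum in (4) with a soft mean:

$$
V_T=c_T,\qquad Q_t=c_t+\mathsf K_{\tau_t}[V_{t+1}],\qquad V_t=\mathsf R_{\rho_t}[Q_t],\qquad \rho_t^+=\rho_t^{[Q_t]}. \tag{10}
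$$

Call $\rho$ *admissible* if every $Q_t$ is finite and $\mathsf K_\iota[V_0]<\infty$. In case M every policy is admissible. In case I, by (6), it suffices that $\rho$ has finite expected cost and finite expected cost-to-go from every state-control pair. Admissibility makes precise the proviso in [1] that the iteration exists.

**Proposition 1.** *Let $\rho$ be admissible. Then $\rho^+$ minimises $G(\cdot,\rho)$, and every minimiser has trajectory law $P_{\rho^+}$. Moreover, $a(\rho^+)\le\mathbb E_\iota[V_0]$ in case I, and $m(\rho)=\mathsf R_\iota[V_0]$ in case M.*

These solutions are known [1, 2, 6]. Appendix A derives them to keep the argument self-contained.

## 4. Majorisation and convergence

Propositions 2 and 3 together form the main result of [1].

### 4.1. Majorisation

We say that $G$ *majorises* $J$ if, for each $\rho$, there is a finite constant $b(\rho)$ such that

$$
J(\pi)\le G(\pi,\rho)+b(\rho)\quad\text{for all }\pi,\qquad\text{with equality at }\pi=\rho. \tag{11}
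$$

These are the domination and tangency conditions of [1], with scale factor one. They imply that $J(\pi)\le J(\rho)$ whenever $\pi$ minimises $G(\cdot,\rho)$.

**Proposition 2.** *The objective $G_{\rm I}$ majorises $a$, and $G_{\rm M}$ majorises $m$. More precisely, for all policies $\pi$ and $\rho$,*

$$
a(\pi)+\mathbb D[P_\pi\|P_\rho]=G_{\rm I}(\pi,\rho)+m(\rho), \tag{12}
$$

$$
m(\pi)+\mathbb D[P^*_\rho\|P^*_\pi]=G_{\rm M}(\pi,\rho)+\mathbb E_{P^*_\rho}[C]. \tag{13}
$$

Appendix B contains the proof.

### 4.2. Iterating the projections

Starting from $\pi^0$, define the fixed point iteration $\pi^{k+1}=(\pi^k)^+$. Let $Q_t^k$ and $V_t^k$ be the functions (10) for $\rho=\pi^k$. Since $G$ depends on $\rho$ only through $P_\rho$, Proposition 1 shows that any other choice of minimisers produces the same trajectory laws and costs.

At a fixed time and state, the iteration repeatedly tilts one probability measure. The next lemma describes the outcome.

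**Lemma 1.** *Let $\mu_0$ be a probability measure, and let $q_k\downarrow q$ be finite non-negative functions. Put $v_k=\mathsf R_{\mu_k}[q_k]$ and $\mu_{k+1}=\mu_k^{[q_k]}$. Then*

$$
\mathbb E_{\mu_{k+1}}[q]\le v_k\qquad\text{and}\qquad v_k\downarrow\operatorname{ess\,inf}_{\mu_0}q.
$$

This is proved in Appendix C.

Denote the set of $\varepsilon$-optimal controls by

$$
\mathcal U_t^\varepsilon(x)=\{u:Q^\circ_t(x,u)\le V^\circ_t(x)+\varepsilon\}.
$$

The support condition on the initial policy is

$$
\pi^0_t\big(\mathcal U^\varepsilon_t(x)\,\big|\,x\big)>0\qquad\text{for all }t<T,\ x\in\mathcal X,\ \varepsilon>0. \tag{S}
$$

Call the minimiser $\kappa_t(x)$ *well separated* if each of its neighbourhoods contains $\mathcal U^\varepsilon_t(x)$ for some $\varepsilon>0$. A unique minimiser is well separated whenever $Q_t^\circ(x,\cdot)$ has compact sublevel sets, and in particular when $\mathcal U$ is finite.

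**Proposition 3.** *In either case, let $\pi^0$ be admissible and satisfy (S). Then all iterates are admissible, and the following hold.*

1. *The values and costs converge to the optimum: $V^k_t\downarrow V^\circ_t$, $Q^k_t\downarrow Q^\circ_t$ and $J(\pi^k)\downarrow\min_\pi J(\pi)$.*

2. *The policies concentrate on the near-optimal controls. For every $t$, $x$ and $\varepsilon>0$,*

$$
\pi^{k+1}_t\big(\mathcal U\setminus\mathcal U_t^\varepsilon(x)\,\big|\,x\big)\le\frac{V_t^k(x)-V_t^\circ(x)}{\varepsilon}\longrightarrow0. \tag{14}
$$

3. *Wherever $\kappa_t(x)$ is well separated, $\pi_t^k(\cdot|x)$ converges weakly to the Dirac measure at $\kappa_t(x)$.*

The proof is in Appendix D. The following remarks relate the hypotheses to those of [1].

**Remark 1.** The requirement in [1] is that $\kappa_t(x)$ lies in the support of $\pi_t^0(\cdot|x)$. For discrete $\mathcal U$ this implies (S). For general $\mathcal U$ it implies (S) if $Q^\circ_t(x,\cdot)$ is continuous at $\kappa_t(x)$, because $\mathcal U_t^\varepsilon(x)$ is then a neighbourhood of that point. Condition (S) is also necessary for (14), since tilting preserves null sets.

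**Remark 2.** The claim in [1] does require qualifications of this kind. Take $T=1$, a single state, $\mathcal U=\mathbb R$, $c_1=0$ and $\pi^0=\mathcal N(0,1)$. Both iterations give $\pi^k\propto e^{-kc_0}\pi^0$.

- If $c_0(u)=\mathbf 1_{\{u\ne0\}}$, then $\pi^k=\pi^0$ and the cost stays at $1$, although the optimum lies in the support. Here (S) fails.
- If $c_0$ is constant, then again $\pi^k=\pi^0$. With ties, the limit need not be deterministic.
- If $c_0(u)=\min(|u|,e^{-u^4})$, the minimiser $0$ is unique but not well separated. The measure $e^{-kc_0}\pi^0$ gives mass $O(1/k)$ to $[-1,1]$ and mass $k^{-o(1)}$ to $[(\log k)^{1/4},\infty)$. Hence $\pi^k([-1,1])\to0$.

**Remark 3.** The lower bound on the costs serves only to make the expectations well defined. Identity (5) holds for any real $f$ with $\mathsf R_\mu[f]$ finite and $\mathbb E_\nu[f^-]<\infty$. The proofs therefore apply to costs of either sign when all the expectations written converge absolutely, as the calculations in [1] presume. In Appendix D the dominating functions then come from $V_t^\circ\le V_t^k\le V_t^0$.

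## 5. The linear-Gaussian case

Convergence to the linear quadratic regulators is illustrated numerically in [1]. It follows from Proposition 3, although the spaces are not compact and the costs are unbounded.

**Example 1.** Let the dynamics be affine with additive Gaussian noise, and let $\iota$ be Gaussian. Let the costs be non-negative quadratic polynomials, with $c_t$ strictly convex in $u$ for $t<T$. Take $\pi^0_t(\cdot|x)=\mathcal N(L^0_tx+l_t^0,\Sigma_t^0)$ with $\Sigma_t^0\succ0$.

Under an affine Gaussian kernel, both $\mathbb E$ and $\mathsf R$ preserve the class of non-negative quadratic polynomials. Hence $\pi^0$ is admissible, and each iterate has the form $\mathcal N(L^k_tx+l^k_t,\Sigma^k_t)$. Likewise, $Q^\circ_t$ is quadratic and strictly convex in $u$. Thus (S) holds, and the minimiser $\kappa_t(x)=L_tx+l_t$ is well separated.

If Gaussian measures converge weakly to a Dirac measure, their means converge to its location and their covariances tend to zero. Applying Proposition 3 at $x=0$ and at the unit vectors gives

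$$
l_t^k\to l_t,\qquad L^k_t\to L_t,\qquad \Sigma^k_t\to0.
$$

The limit is the linear quadratic regulator in case I, and its exponential-cost counterpart in case M.

## 6. Conclusion

The link between probabilistic and optimal control rests on two properties of exponential tilting. The Gibbs identity gives both majorisations. Conservation of probability forces the decreasing soft means down to the essential infimum, so that the recursion (10) becomes the Bellman recursion (4) in the limit.

The induction needs only that $\mathsf K$ is monotone and passes to decreasing limits. The value function and policy conclusions of Proposition 3 therefore also hold for the Rényi recursion of [1], in which $\mathsf K[f]=\alpha^{-1}\mathsf R[\alpha f]$ with $0<\alpha<1$.

## Appendix A. Proof of Proposition 1

*Case I.* Apply (5) at the state $x_t$ with $(\nu,\mu,f)=(\pi_t,\rho_t,Q_t)$, and take the expectation $\mathbb E$ under $P_\pi$:

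$$
\mathbb E\big[c_t+\mathbb D[\pi_t\|\rho_t]\big]+\mathbb E[V_{t+1}]=\mathbb E[V_t]+\mathbb E\big[\mathbb D[\pi_t\|\rho^+_t]\big].
$$

Substitute these equalities successively for $t=T-1,\dots,0$. Nothing is subtracted, so infinite terms are allowed. By (7), the result is

$$
a(\pi)+\mathbb D[P_\pi\|P_\rho]=\mathbb E_\iota[V_0]+\mathbb D[P_\pi\|P_{\rho^+}].
$$

By (5), the left side equals $G_{\rm I}(\pi,\rho)+m(\rho)$. Since $\mathbb E_\iota[V_0]$ is finite, $\pi$ is a minimiser exactly when $P_\pi=P_{\rho^+}$. Taking $\pi=\rho^+$ gives $a(\rho^+)\le\mathbb E_\iota[V_0]$.

*Case M.* Tilt each factor of $P_\rho$: the law $\iota$ by $V_0$, the kernel $\rho_t$ by $Q_t$, and the kernel $\tau_t$ by $V_{t+1}$. The resulting chain has policy $\rho^+$. Its log-density with respect to $P_\rho$ is

$$
\mathsf R_\iota[V_0]-V_0+\sum_{t<T}\big[(V_t-Q_t)+(Q_t-c_t-V_{t+1})\big]=\mathsf R_\iota[V_0]-C.
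$$

By (8), this chain has law $P_\rho^*$, and $m(\rho)=\mathsf R_\iota[V_0]$. Now (7) gives

$$
G_{\rm M}(\pi,\rho)=\beta+\sum_{t<T}\mathbb E_{P^*_\rho}\big[\mathbb D[\rho_t^+\|\pi_t]\big],
$$

where $\beta$ collects the initial and transition terms and does not depend on $\pi$. It is finite, because $\beta\le G_{\rm M}(\rho,\rho)\le m(\rho)$ by (5). Thus the minimisers are the policies for which the sum vanishes, and $\rho^+$ is one of them.

Both $P_\rho^*$ and $P_{\rho^+}$ have the same null sets as $P_\rho$. By (7), the sum therefore vanishes exactly when $\mathbb D[P_{\rho^+}\|P_\pi]=0$. ∎

## Appendix B. Proof of Proposition 2

Take $f=C$ in (5). The choice $(\nu,\mu)=(P_\pi,P_\rho)$ gives (12), and $(\nu,\mu)=(P^*_\rho,P_\pi)$ gives (13). In each identity, the relative entropy on the left is non-negative and vanishes at $\pi=\rho$. The last term on the right does not depend on $\pi$, and is finite by (1) and (6). ∎

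## Appendix C. Proof of Lemma 1

By (6),

$$
v_{k+1}\le\mathbb E_{\mu_{k+1}}[q_{k+1}]\le\mathbb E_{\mu_{k+1}}[q_k]\le v_k.
$$

So $v_k$ decreases to a limit $v$, and $\mathbb E_{\mu_{k+1}}[q]\le v_k$. As $\mu_{k+1}\ll\mu_0$, this gives $\operatorname{ess\,inf}_{\mu_0}q\le v$.

Conversely, the densities

$$
\frac{d\mu_n}{d\mu_0}=\exp\sum_{k<n}(v_k-q_k)
$$

tend to infinity on $\{q<v\}$, because there the summands tend to $v-q>0$. Each density integrates to one, so Fatou's lemma forces $\mu_0\{q<v\}=0$. ∎

## Appendix D. Proof of Proposition 3

The functions $(V^k_{t+1})_{k\ge0}$ and the kernel $\pi^0_t$ determine all iterates at time $t$. We may therefore argue backward in $t$, for all $k$ at once. At time $T$ we have $V_T^k=c_T=V_T^\circ$.

Suppose that $V^k_{t+1}\downarrow V^\circ_{t+1}$. Then $Q_t^k\le Q_t^0<\infty$, so the iterates at time $t$ are well defined. Moreover, $Q^k_t\downarrow Q_t^\circ$ by dominated convergence. In case I the integrand is dominated by $V^0_{t+1}$, which is integrable by admissibility. In case M the integrand $e^{-V^k_{t+1}}$ is at most one.

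Fix $x$, and apply Lemma 1 with $\mu_k=\pi_t^k(\cdot|x)$ and $q_k=Q^k_t(x,\cdot)$. It gives

$$
V_t^k(x)\downarrow\operatorname{ess\,inf}_{\pi^0_t(\cdot|x)}Q^\circ_t(x,\cdot)=V_t^\circ(x),
$$

where the equality is (S). This closes the induction.

The same domination gives $\mathsf K_\iota[V_0^k]\downarrow\mathsf K_\iota[V_0^\circ]=\min J$. In particular, every iterate is admissible. By Propositions 1 and 2, $J(\pi^k)$ is non-increasing and

$$
\min J\le J(\pi^{k+1})\le\mathsf K_\iota[V_0^k].
$$

This proves statement 1.

Lemma 1 also shows that the non-negative function $Q_t^\circ(x,\cdot)-V^\circ_t(x)$ has mean at most $V_t^k(x)-V_t^\circ(x)$ under $\pi^{k+1}_t(\cdot|x)$. Markov's inequality gives (14), which is statement 2.

Finally, if $\kappa_t(x)$ is well separated, (14) shows that the mass of each of its neighbourhoods tends to one. This is statement 3. ∎
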